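\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lb}{\bar\lambda}

\title{Peer Effects in Endogenous Networks:\\ Identifying a Logit Game under Latent Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Friends may behave alike because they influence each other, because behaving alike makes them friends, or because an unobserved trait drives both decisions. I study a logit game of smoking and friendships, adapted from Badev (2017), in which all three forces operate at once and a potential need not exist. The network is large, sparse and in a steady state, and influence and selection on smoking are nonnegative. Unobserved types have an unknown distribution on an unknown compact space. They enter tastes through a continuous function, and friendships through a continuous, positive and positive semidefinite kernel. I prove that the limiting law of one cross-section of links and behaviors: (a.) identifies the peer effect, without covariates, instruments or repeated observations, (b.) reveals whether selection is weaker than, equal to or stronger than influence, and so whether the game has a potential, (c.) identifies selection when it is not the stronger force, and always among models with finitely many types. The peer effect can be estimated consistently over compact parameter sets.
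\end{abstract}

\noindent\textbf{JEL Codes:} C31, C73, D85\\
\noindent\textit{Keywords:} Social Networks, Peer Effects, Selection, Unobserved Heterogeneity.

\section{Introduction}

Smokers tend to have friends who smoke. The pattern may reflect \emph{influence}, if smoking friends make smoking more attractive. It may reflect \emph{selection}, if two people are more likely to become friends while both smoke. It may also reflect \emph{latent homophily}, if a trait that the researcher does not see determines both who smokes and who befriends whom. Only under the first explanation does a campaign that reaches some students change the behavior of the others.

Badev (2017, 2021) takes a game of behaviors and friendships to cross-sectional data by means of two restrictions. One coefficient governs both influence and selection, which gives the game a potential and the data a likelihood in closed form. In addition, all persistent heterogeneity is observed. The 2017 paper sketches an extension to unobserved types, with an identification argument that it describes as heuristic. Both restrictions bear on the main estimate: together they count any clustering of smokers that covariates do not explain as evidence of influence.

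This paper shows that the peer effect is identified without either restriction. In my version of the game, players revise their smoking and pairs revise their friendships by logit choice. The influence $\phi\ge0$ and the selection $\psi\ge0$ are separate parameters, and the relative speed of the two revisions is unknown. Every player has an unobserved type in a compact space. The type shifts her taste for smoking through a continuous function, and her friendships through a continuous, positive and positive semidefinite kernel. The type space, the type distribution, the function and the kernel are all unknown. The researcher sees links and behaviors at one date, in a large sparse population that is in a steady state.

Theorem \ref{thm:main} states that such data determine $\phi$, for every parameter value in this class and whichever steady state prevails. They also determine the sign of $\psi-\phi$. The existence of a potential is therefore an empirical question, even with nonparametric unobserved heterogeneity. Corollary \ref{cor:cons} gives a consistent estimator of $\phi$ over compact parameter sets. Theorem \ref{thm:obs} treats finitely many observed types with $\phi>0$ and $\psi\neq\phi$. There, finitely many explicit moments identify all parameters and satisfy the usual rank condition.

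The stationary distribution has no known closed form, so the argument cannot go through a likelihood. It rests on the fact that a network keeps a record of its past. A player with very many friends has, with high probability, smoked for a long time. A link to her therefore works like the assignment of a committed smoker as a friend. If influence exceeds selection, a non-smoker with very many such friends has not reconsidered for a long time, and a link to her works like the assignment of a committed non-smoker. Neither assignment is random, because the two kinds of friend may attract different unobserved types. The key step shows that they can be chosen to attract \emph{exactly the same} types. Comparing the two then removes the unobserved heterogeneity.

\subsection*{Related literature}

Logit dynamics in potential games (Blume, 1993) underlie the empirical models of Nakajima (2007) for behaviors, Mele (2017) for links, and Badev (2017, 2021) for both. Butts and Murray-Watters (2026) develop behavioral foundations for cross-sectional network models of the same exponential form. My payoffs are a simplified version of Badev's, and the unobserved types follow his proposed extension.

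The difficulty of identifying social effects goes back to Manski (1993). Shalizi and Thomas (2011) show that contagion is not nonparametrically identified under latent homophily, even with repeated observations. Ver Steeg and Galstyan (2013) and Clark (2026) respond with bounds based on several waves of outcomes. Theorem \ref{thm:main} is compatible with the negative result, because it restricts the revision process while leaving the heterogeneity nonparametric.

Goldsmith-Pinkham and Imbens (2013), Hsieh and Lee (2016), Johnsson and Moon (2021), Auerbach (2022) and McFowland and Shalizi (2023) use the network to control for unobserved traits. In those models links do not respond to the realized behavior. Steglich, Snijders and Pearson (2010) allow for that response, but use panel data and observed characteristics. Dano, Graham and Sbai Sassi (2026) separate latent homophily from transitivity with a short panel of networks. I know of no earlier work that identifies a peer effect from one cross-section when links respond both to the behavior and to nonparametric unobserved types.

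Several tools are borrowed. Reading a cross-section as the steady state of a network process follows Snijders and Steglich (2015) and Krivitsky (2022). Moment conditions from the generator of a stationary process are due to Hansen and Scheinkman (1995) and Baddeley (2000). Local limits are those of Benjamini and Schramm (2001). The use of extreme observations is a form of identification at infinity (Chamberlain, 1986), although here the extreme variable is endogenous.

Section 2 sets up the model. Section 3 contains the results on identification and estimation, and section 4 concludes. The appendix collects the proofs.

\section{A Model of Influence, Selection and Unobserved Types}

\subsection{Players and preferences}

There are $n$ players. Their types $\tau_i$ are drawn independently from a distribution $P$ on a compact metric space $\T$. Player $i$ smokes if $a_i=1$ and does not if $a_i=0$. Players $i$ and $j$ are friends if $g_{ij}=g_{ji}=1$. Let $m_i=\sum_j g_{ij}a_j$ count the smoking friends of $i$. The incremental payoff of smoking to a player, and that of a friendship to a pair, are
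\begin{align}
\Delta_{a_i} &= v(\tau_i)+\underbrace{\phi\, m_i}_{\text{influence}}, \label{eq:a}\\
\Delta_{g_{ij}} &= \underbrace{\log K(\tau_i,\tau_j)}_{\text{latent homophily}}+\underbrace{\psi\, a_ia_j}_{\text{selection}}-\log n. \label{eq:g}
\end{align}
The term $-\log n$ keeps the average number of friends bounded. Selection can differ from influence if, for example, smokers meet each other more often.\footnote{Relative to Badev (2017), links are undirected, behaviors and links are revised at separate times, and the terms in triangles and squared degrees are omitted. So is the aggregate externality: an effect of the overall smoking rate is constant in a steady state and can be absorbed in $v$.}

\begin{assumption}\label{as:reg}
The function $v$ is continuous. The kernel $K$ is continuous, symmetric and strictly positive. Moreover $\phi\ge0$ and $\psi\ge0$.
\end{assumption}

\begin{assumption}\label{as:psd}
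\textsc{[Homophily]} The kernel is positive semidefinite: $\iint K\,d\nu\,d\nu\ge0$ for every finite signed measure $\nu$ on $\T$.
\end{assumption}

An example is $K(\tau,\tau')=\exp\{s(\tau)+s(\tau')-\beta\|\tau-\tau'\|\}$ on a compact subset of any Euclidean space, where the sociability $s$ is continuous and $\beta\ge0$. This includes the distance term suggested by Badev (2017), with bounded types in place of his Gaussian ones.

\subsection{Adaptive behavior}

Time is continuous, and $\sigma(y)=e^y/(1+e^y)$. Each player reconsiders her behavior at rate $\rho>0$ and then smokes with probability $\sigma(\Delta_{a_i})$. Each pair reconsiders its link at rate one and is then linked with probability $\sigma(\Delta_{g_{ij}})$. Write
\[
\theta=(P,K,v,\phi,\psi,\rho),\qquad \lambda_{ij}=K(\tau_i,\tau_j)e^{\psi a_ia_j},
\]
and fix a number $\lb\ge e^\psi\max K$.

The payoffs (\ref{eq:a}) and (\ref{eq:g}) are the increments of a single potential if and only if $\psi=\phi$. In that case the stationary distribution is proportional to the exponential of the potential and does not depend on $\rho$. This is the counterpart of Badev's result that the stationary distribution does not depend on the size of meetings.

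\subsection{Large populations and steady states}

A large cross-section is described by what a randomly chosen player sees around her. Let $\mu$ be a law on rooted, locally finite trees whose vertices carry a type and a behavior. For a finite rooted tree $T$, let $q(T,f)$ be the expected sum of $f$ over the injective, root-preserving embeddings of $T$. Here $f$ may depend on the types, behaviors and numbers of smoking friends of the embedded vertices. Let $\K$ be the set of laws whose root type has distribution $P$ and for which $q(T,1)\le\lb^{e}$ whenever $T$ has $e$ edges. This set is compact under local weak convergence.

For states $S_n$ with $n$ players, write $S_n\to\mu$ if two conditions hold. For each $r$, the law of the radius-$r$ neighborhood of a uniformly chosen player converges weakly to that under $\mu$. For each finite tree, its number of copies in $S_n$ is $O(n)$.

In the limit the revisions become the following \emph{tree dynamic} on $[0,t]$.
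\begin{enumerate}
\item Draw a tree from $\mu$. At every vertex, \emph{candidates} arrive at rate $\lb$. Each candidate is the root of an independent copy of the whole construction, which also runs from time $0$.
\item On arrival, candidate $j$ becomes a friend of $i$ with probability $\lambda_{ij}/\lb$. Every link dissolves at rate one.
\item Every vertex revises her behavior at rate $\rho$, according to (\ref{eq:a}).
\end{enumerate}
Let $\Phi_t\mu$ be the law of the root's connected component at time $t$.

\begin{definition}
A \textbf{steady state} of $\theta$ is a law $\mu\in\K$ with $\Phi_t\mu=\mu$ for all $t$. Its \textbf{observable law} is obtained by erasing the types.
\end{definition}

\begin{proposition}\label{prop:steady}
\textsc{[Existence]} Suppose that assumption \ref{as:reg} holds.
\begin{enumerate}
\item The maps $\Phi_t$ form a semigroup on $\K$, and $\Phi_t\mu$ is continuous in $(\theta,\mu)$. If $S_n\to\mu\in\K$, the state reached from $S_n$ at time $t$ converges in probability to $\Phi_t\mu$.
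\item If $\mu_0$ has no links and no smokers, then $\Phi_t\mu_0$ converges to a steady state as $t\to\infty$.
\item If draws from the stationary distributions converge in probability to a law $\mu$, then $\mu$ is a steady state.
\end{enumerate}
\end{proposition}

I do not assume that the steady state is unique, and I impose no rule for selecting among several.

\section{Identification and estimation}

\subsection{Identification with unobserved types}

\begin{theorem}\label{thm:main}
\textsc{[Identification]} Let $\theta$ and $\theta'$ satisfy assumptions \ref{as:reg} and \ref{as:psd}, on possibly different type spaces. Suppose that they have steady states with the same observable law. Then:
\begin{enumerate}
\item $\phi=\phi'$.
\item $\psi-\phi$ and $\psi'-\phi'$ are both negative, both zero, or both positive.
\item If $\psi\le\phi$ then $\psi=\psi'$. If $\psi<\phi$ then also $\rho=\rho'$.
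\item If $P$ and $P'$ have finite supports, of any sizes, then $\psi=\psi'$.
\end{enumerate}
\end{theorem}

To see where the information comes from, suppose $\phi>0$ and consider the players with $d$ friends who have always smoked. Few of them abstain, and those who do have one of two histories.

One possibility is that the player has not reconsidered since acquiring these friends. She then acquired each of them at a rate lower by the factor $e^{-\psi}$. The oldest link has age about $\log d$, so the absence of a revision has probability about $d^{-\rho}$. The other possibility is that she smoked while acquiring them and has just quit. Quitting has probability of order $e^{-\phi d}$, and when $\psi>\phi$ it must have happened within a time of order $1/d$. As a result,
\begin{equation}\label{eq:orders}
\text{share of non-smokers}\ \asymp\
\begin{cases}
e^{-\psi d}\,d^{-\rho} & \text{if }\psi<\phi,\\
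e^{-\phi d} & \text{if }\psi=\phi,\\
e^{-\phi d}\,d^{-1} & \text{if }\psi>\phi,
\end{cases}
\end{equation}
where $\asymp$ denotes equality up to factors bounded away from zero and infinity. These orders hold type by type, so they survive any mixing over types.

The hard case is $\psi<\phi$, where $\phi$ is absent from (\ref{eq:orders}). The quitters who reveal it are an exponentially small fraction of the non-smokers, and the others have to be subtracted exactly. This is done by replacing one of the $d$ smoking friends with a non-smoking friend who attracts the same types. Assumption \ref{as:psd} is used only to find such a friend.

\subsection{Estimation}

Fix $\T$ and a set $\Theta$ of parameters that satisfy assumptions \ref{as:reg} and \ref{as:psd}. Let $\Theta$ be compact for weak convergence of $P$, uniform convergence of $(K,v)$ and ordinary convergence of $(\phi,\psi,\rho)$. Among all steady states of parameters in $\Theta$, choose one whose observable law is closest to the data, in a metric for local weak convergence. Let $\hat\phi_n$ be its peer effect.

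\begin{corollary}\label{cor:cons}
\textsc{[Consistency]} If $S_n$ converges to a steady state of $\theta\in\Theta$, then $\hat\phi_n\to\phi$.
\end{corollary}

More can be said when the types are finitely many and observed. Let $f$ depend on the types and behaviors of the vertices of $T$, and let $D_uf$ be the change in $f$ when $a_u$ goes from $0$ to $1$. With $\sigma_u=\sigma(v(\tau_u)+\phi m_u)$, define
\begin{equation}\label{eq:moment}
M(T,f;\theta)=\sum_{e=uu'}\big[q(T-e,\lambda_{uu'}f)-q(T,f)\big]+\rho\sum_u q\big(T,(\sigma_u-a_u)D_uf\big).
\end{equation}
Here $q(T-e,\cdot)$ is the product of the measures of the two components of $T-e$; in a steady state the choice of roots is immaterial. The moment is the rate of change of the number of copies of a pattern, so it vanishes at the true parameter. Its sample version replaces $q$ by counts per player. It requires neither a normalizing constant nor simulation.

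\begin{theorem}\label{thm:obs}
\textsc{[Observed types]} Suppose that there are finitely many types, all observed and of positive probability. Let $\Theta$ be a compact set of vectors $(K,v,\phi,\psi,\rho)$ satisfying assumption \ref{as:reg}. Let $\mu$ be a steady state of $\theta\in\Theta$, with $\phi>0$ and $\psi\ne\phi$. Then there is a finite vector $M$ of moments (\ref{eq:moment}), computed under $\mu$, such that:
\begin{enumerate}
\item $\theta$ is the only zero of $M$ in $\Theta$, and the Jacobian of $M$ at $\theta$ has full column rank.
\item If $S_n\to\mu$ and $\hat\theta_n$ minimizes the norm of the sample version $M_n$ over $\Theta$, then $|\hat\theta_n-\theta|\le C|M_n(\theta)|$ for a constant $C$ and all large $n$.
\end{enumerate}
\end{theorem}

In this case the estimator converges as fast as the sample moments do, even though the proof uses players with arbitrarily many friends. The list of moments may depend on $\mu$ and $\Theta$, and any longer list also works.

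\subsection{Discussion}

Theorem \ref{thm:main} requires that every type sometimes changes her behavior, and some condition of this kind is necessary. When $\psi=\phi$, links are independent under the stationary distribution, given types and behaviors. The same cross-section then arises with no influence at all, if behavior is a permanent part of the type and the kernel is $K(\tau,\tau')e^{\phi aa'}$. That alternative has $v=\pm\infty$, which assumption \ref{as:reg} excludes.

For policy, $\phi$ is the parameter that generates spillovers. When $\phi=0$, changing one player's behavior changes nobody else's, however strongly smokers cluster. Theorem \ref{thm:main} does not recover $P$, $K$ or $v$, so it does not by itself deliver counterfactual smoking rates. Under the conditions of theorem \ref{thm:obs} the whole model is recovered.

\section{Concluding remarks}

In a logit game of behaviors and friendships, one steady-state cross-section separates the peer effect from selection on the behavior and from latent homophily, with all three present together. The restriction that gives the game a potential is not needed for identification, and the observable law determines whether it holds.

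Several questions remain open. I have not shown that $\psi$ is identified when it exceeds $\phi$ and there are infinitely many types. Corollary \ref{cor:cons} gives no rate, and estimators based on identification at infinity can be slow (Khan and Tamer, 2010). The proofs also use that only smoking friends exert influence, that all links dissolve at the same rate, and that there is no convex cost of friendships. The first and the last of these restrictions are absent from the payoffs in Badev (2021).

\appendix
\section{Proofs}

Throughout, $\T$ is replaced by the support of $P$, and $v_0=\min v$. Each revision is realized with an independent uniform variable $U$, and it selects $1$ when $U$ is at most the logit probability. Statements about a type $\tau$ hold for $P$-almost every $\tau$. The positive constants $c$ and $C$, and those implicit in $\asymp$, do not depend on $\tau$.

\begin{proof}[Proof of proposition \ref{prop:steady}]
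Call a pair of players a candidate pair if it has a revision in $[0,t]$ with $U\le\lb/n$. These pairs form an Erd\H{o}s--R\'enyi graph that is independent of the initial state. Its union with the initial network, together with the clocks and the rescaled uniforms, converges locally in probability to the random tree that defines $\Phi_t$.

In that tree, the expected number of paths of length $r$ from the root is at most $(\lb(1+t))^r$. Behaviors within distance $r_0$ of the root can depend on a behavior at distance $r$ only if, along one such path, the vertices at distances $r_0,\dots,r-1$ revise at decreasing times. This event has probability at most
\[
(\lb(1+t))^r\,\frac{(\rho t)^{r-r_0}}{(r-r_0)!},
\]
which tends to zero as $r\to\infty$. Up to an arbitrarily small probability, uniformly on $\K$, the outcome near the root is therefore determined by a finite neighborhood. It follows that $\Phi_t$ is well defined, is continuous, and is the local limit of the finite process.

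An initial link survives with probability $e^{-t}$, and surviving new links have intensity at most $\lb(1-e^{-t})$. Splitting an embedded tree at its new links shows that $\K$ is preserved, and that the number of copies in the finite population stays $O(n)$ in expectation. At time $s$, the components of the root and of the candidates who have yet to arrive are independent draws from $\Phi_s\mu$. This gives the semigroup property.

For part 2, the dynamic with common uniforms is monotone in $(a,g)$, because $\phi,\psi\ge0$. Start it from the least state. Then $q(T,f)$ is bounded and nondecreasing in time whenever $f$ is a nonnegative continuous function of the types times a product of behaviors. These numbers determine a law in $\K$ by inclusion--exclusion over additional friends, which converges absolutely by the bound $\lb^e$. Hence $\Phi_t\mu_0$ converges, and continuity makes the limit a fixed point of every $\Phi_s$.

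For part 3, a stationary network is dominated by an Erd\H{o}s--R\'enyi graph with link probability $\lb/n$. Thus $\mu\in\K$, and part 1 gives $\Phi_t\mu=\mu$.
\end{proof}

\subsection{A representation of the steady state}

Fix a steady state $\mu$ and a finite tree $T$. The \emph{insertion experiment} gives each edge $e$ an independent standard exponential age $t_e$. Each vertex $u$ is the root of an independent copy of the tree dynamic, started from $\mu$ at a time $-t$ earlier than all $-t_e$. At time $-t_e$ the link $e$ is added, and it is kept until time $0$. Because $\mu$ is steady, the choice of $t$ is immaterial. The friends that $u$ has within her own copy are her \emph{outside friends}.

\begin{lemma}\label{lem:insert}
For bounded $f$, evaluated at time $0$ of the insertion experiment,
\begin{equation}\label{eq:insert}
q(T,f)=\E\Big[f\prod_{e=uu'}K(\tau_u,\tau_{u'})\,e^{\psi a_u(-t_e)a_{u'}(-t_e)}\Big].
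\end{equation}
The moments (\ref{eq:moment}) vanish at the true parameter. Given her type, a vertex has on average at most $\lb$ outside friends.
\end{lemma}

\begin{proof}
Run the tree dynamic on $[-t,0]$ and count embeddings at time $0$. Those that use a link present at $-t$ contribute $O(e^{-t})$. In all others, each child is a candidate of her parent.

The Mecke formula states that an expected sum over distinct points of a Poisson process equals the integral, against the intensity, of the expectation with those points added (Last and Penrose, 2017, chapter 4). Apply it generation by generation. Edge $e$ contributes $\lb\,dt_e$ for the arrival, $\lambda_e/\lb$ for acceptance given the preceding history, and $e^{-t_e}$ for survival. Letting $t\to\infty$ gives (\ref{eq:insert}).

Now let $T$ have edge set $E$ and vertex set $V$, and let $f$ depend only on types and behaviors. Look back from time $0$ to the most recent event among the insertions and the revisions of the vertices of $T$. By lack of memory and stationarity, what precedes that event is again an insertion experiment. Hence
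\[
(|E|+\rho|V|)\,q(T,f)=\sum_{e}q(T-e,\lambda_ef)+\rho\sum_u q\big(T,f+(\sigma_u-a_u)D_uf\big),
\]
which says that (\ref{eq:moment}) vanishes.

For a single edge, (\ref{eq:insert}) bounds the mean degree of each type by $\lb$. Outside friends arrive at rate at most $\lb$ and leave at rate one, so the bound persists.
\end{proof}

I also use artificial leaves. For a probability measure $w$ on $\T$, put $k_w(\tau)=\int K(\tau,\cdot)\,dw$. A \emph{committed friend} $(b,w)$ of a vertex $u$ is a leaf inserted at an independent standard exponential age $s$. Her kind $b\in\{1,0,*\}$ determines her behavior and her factor in (\ref{eq:insert}):
\begin{center}
\begin{tabular}{cll}
Kind & Behavior before time $0$ & Factor\\ \hline
$1$ & always smokes & $k_w(\tau_u)\,e^{\psi a_u(-s)}$\\
$0$ & never smokes & $k_w(\tau_u)$\\
$*$ & always smokes & $k_w(\tau_u)\,e^{\psi a_u(-s)}\,e^{-\phi a_u(0)}$
\end{tabular}
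\end{center}
Kind $*$ will represent a friend who quits just before time $0$. A tree with committed friends is an \emph{augmented tree}, and its other vertices are \emph{ordinary}. Its \emph{value} is the right side of (\ref{eq:insert}) with these factors included.

\begin{lemma}\label{lem:freeze}
Let $\phi>0$. Let a vertex $h$ have $N$ leaves, either all ordinary or all of kind $1$. There is a function $\varepsilon(L)$, tending to zero as $L\to\infty$, with the following property. For $N\ge L^2\ge1$, outside an event of probability at most $\varepsilon(L)$, $h$ smokes throughout $[-\log(N/L^2),0]$, whatever other friends she has. The event depends only on the ages of the leaves, on the revision times and uniforms of $h$, and on those of the leaves after their insertion.
\end{lemma}

\begin{proof}
Call an ordinary leaf \emph{sure} at time $-s$ if she has been inserted, has revised since, and her last uniform was at most $\sigma(v_0)$. Call a leaf of kind $1$ sure once she is inserted. Sure leaves smoke. Their number $X_s$ is binomial with parameters $N$ and $ce^{-s}$, where $c=\sigma(v_0)\rho/(1+\rho)$ or $c=1$.

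Call a revision of $h$ at $-s$ bad if $U>\sigma(v_0+\phi X_s)$. This has probability at most $C\exp(-c'Ne^{-s})$. The expected number of bad revisions after $-\log(N/L)$ is therefore at most $C\rho\int_L^\infty e^{-c'y}\,dy/y$. The probability that $h$ does not revise between $-\log(N/L)$ and $-\log(N/L^2)$ is $L^{-\rho}$. Take $\varepsilon(L)$ to be the sum of the two bounds.
\end{proof}

Consider a vertex of type $\tau$ with $d$ leaves of kind $1$. Let $A$ be the number of them inserted while she smokes. Omitting the factors $k_w(\tau)$, and suppressing $\tau$ in the notation, define
\[
G(d)=\E e^{\psi A},\qquad G_0(d)=\E\big[e^{\psi A}(1-a(0))\big],\qquad F(d)=\E\big[e^{\psi A}\big(1-\sigma(v(\tau)+\phi m(0))\big)\big].
\]

\begin{lemma}\label{lem:orders}
One has $G_0(0)=F(0)\ge c$ and, for $d\ge1$,
\begin{align}
(d+\rho)G_0(d)&=d\,G_0(d-1)+\rho F(d),\label{eq:rec0}\\
G(d)&=e^\psi G(d-1)-(e^\psi-1)G_0(d-1).\label{eq:rec1}
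\end{align}
If $\phi>0$, then $G(d)\asymp e^{\psi d}$ and $F(d)\asymp e^{(\psi-\phi)d}$. If $\phi=0$, then $c\,d^{-\rho}\le e^{-\psi d}G(d)\le1$. If $\phi+\psi>0$, then $G_0(d)/G(d)$ has the order given in (\ref{eq:orders}).
\end{lemma}

\begin{proof}
Looking back to the last insertion or revision gives (\ref{eq:rec0}), and $G_0(0)=F(0)$. Looking back to the last insertion gives (\ref{eq:rec1}). With probability at least $3/4$ there are at most $4\lb$ outside friends, so $F(0)\ge c$.

Let $\phi>0$. The upper bounds on $G$ and $F$ follow from $A\le d$ and $m(0)\ge d$. For the lower bounds, fix $L$ with $\varepsilon(L)\le1/4$. It suffices to treat $d\ge L^2$. The number of leaves older than $\log(d/L^2)$ has mean $L^2$. By lemma \ref{lem:freeze} and Markov's inequality,
\begin{equation}\label{eq:good}
\Pr\big(A\ge d-4L^2,\ m(0)\le d+4\lb\big)\ge1/4,
\end{equation}
which gives both lower bounds. Put $B(d)=\prod_{j=1}^d j/(j+\rho)\asymp d^{-\rho}$. Solving (\ref{eq:rec0}),
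\[
G_0(d)=B(d)\Big[G_0(0)+\sum_{j=1}^d\frac{\rho F(j)}{(j+\rho)B(j)}\Big]\asymp d^{-\rho}\sum_{j=1}^d j^{\rho-1}e^{(\psi-\phi)j}.
\]
This has order $d^{-\rho}$, $1$ or $e^{(\psi-\phi)d}/d$ according as $\psi<\phi$, $\psi=\phi$ or $\psi>\phi$.

Let $\phi=0$. The behavior is then an autonomous stationary chain. With probability $\sigma(v(\tau))B(d)$ the vertex smokes at the first insertion and does not revise afterwards. This gives the lower bound on $G$.

Finally let $\phi=0<\psi$. Then $G(d)=\E Y^d$ with $Y=\int_0^\infty e^{-s}e^{\psi a(-s)}ds$, so $G(d)/G(d-1)\ge G(1)\ge1+c$. Also $F(d)=(1-\sigma(v(\tau)))G(d)$. By (\ref{eq:rec0}), the ratio $r=G_0/G$ satisfies $c/d\le r(d)\le r(d-1)/(1+c)+\rho/d$. Hence $r(d)\asymp1/d$.
\end{proof}

\subsection{Hubs}

A \emph{hub} $H$ is an ordinary vertex $h$ with some leaves and a factor $\chi$, equal to $1$ or to $1-a_h(0)$. Its \emph{weight} is $\chi$ times the factors of its leaves. When it stands alone, let $z(H)$ be its expected weight, and let $w_H$ be the law of $\tau_h$ after reweighting by that weight.

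Say that a sequence $H_N$ \emph{acts as kind $b$} if the following holds. Fix an augmented tree, a bounded function $f$ of the types and time-$0$ behaviors of its ordinary vertices, and a finite list of such vertices, with repetitions allowed. Join the center of a copy of $H_N$ to each listed vertex, and divide the value by $z(H_N)$ for each copy. The result differs by $o(1)$ from the value obtained by attaching committed friends $(b,w_{H_N})$ instead.

\begin{lemma}\label{lem:hubs}
Let $\phi+\psi>0$.
\begin{enumerate}
\item[(a)] Let $H_N$ have $N$ ordinary leaves, $r_N\ge0$ leaves $(0,w)$, and $\chi=1$. Then $H_N$ acts as kind $1$. If $\phi>0$, $f$ may also depend on numbers of smoking friends. When the hub stands alone, the reweighted probability that $a_h(0)=0$ given $\tau_h$ tends to zero uniformly.
\item[(b)] Let $H_N$ have $N$ leaves $(1,w)$ and $\chi=1-a_h(0)$. Then $H_N$ acts as kind $0$ if $\psi<\phi$, and as kind $*$ if $\psi>\phi$.
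\item[(c)] In (a) with $r_N=N^2$, and in (b), every limit point of $w_{H_N}$ is carried by the maximizers of $k_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare two experiments that use the same random variables. In the \emph{joined} experiment the hubs are attached to the fixed tree. In the \emph{separated} experiment each hub runs alone, and the fixed tree has in its place a committed friend $(b,\delta_{\tau_h})$. By independence, the normalized value of the separated experiment is exactly the value with committed friends $(b,w_{H_N})$. The factors of the fixed tree and of the joining links are bounded. For each hub, let $u$ be the vertex to which it is joined and $s$ the age of the joining link.

\emph{Part (a) with $\phi>0$.} At her insertion, the state of ordinary leaf $j$ is an independent draw from $\mu$. Reweight that draw by $K(\tau_h,\tau_j)e^{\psi a_j}/\Lambda(\tau_h)$, where $\Lambda$ is the normalizing constant. Reweight the type of the hub in proportion to $k_w^{r_N}\Lambda^N$. Up to a constant, the weight that remains is
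\[
W=\exp\Big\{-\psi\sum_j a_j(-t_j)\big(1-a_h(-t_j)\big)\Big\}\in(0,1].
\]
The reweighting does not affect the variables in lemma \ref{lem:freeze}. Taking a fixed large $L$ in that lemma gives $\E[W\mid\tau_h]\ge c$, so the normalized weights are bounded.

Now take $L=N^{1/4}$. With probability tending to one, every hub smokes from before its joining link is inserted until time $0$, in both experiments. On this event each hub has the same path in the two experiments, and so do its leaves and the fixed tree. All claims in (a) follow.

\emph{Part (b) with $\phi>0$.} Apart from the factor $k_w(\tau_h)^N$, which I absorb into the law of the type, the weight is $W=e^{\psi A}(1-a_h(0))$. Extend the clock of $h$ to the infinite past. Let $R$ be the age of her last revision, $U$ its uniform, and $J$ the number of leaves older than $R$. Put
\[
V=e^{\psi J}\,\mathbf 1\{U>\sigma(v_0+\phi J)\}\quad\text{if }J\ge1,\qquad V=1\quad\text{if }J=0.
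\]
Then $W\le V$ in both experiments. The mean of $V$ over $U$ has order $e^{(\psi-\phi)J}$, so
\begin{equation}\label{eq:env}
\E V\asymp\int_0^\infty\rho e^{-\rho r}\big(1+(e^{\psi-\phi}-1)e^{-r}\big)^N dr.
\end{equation}
This has order $N^{-\rho}$ if $\psi<\phi$ and $e^{(\psi-\phi)N}/N$ if $\psi>\phi$. By lemma \ref{lem:orders}, $\E V\asymp G_0(N)$.

Reweight the ages and the last revision of each hub by $V/\E V$. These variables are independent across hubs and independent of all other primitives. The normalized weight that remains is at most $CW/V\le C$. Events whose new probability tends to zero can therefore be ignored. Up to bounded factors, the new density of $R$ is proportional to the integrand in (\ref{eq:env}).

If $\psi<\phi$, then $R\to\infty$ in probability. When $R>s$ for every hub, no hub revises after it is joined, so each has the same path in both experiments. If all weights are nonzero, the hubs abstain throughout their joining links. The two integrands then coincide.

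If $\psi>\phi$, then $R\to0$ in probability. Up to a bounded density, the ages are independent given $R$, and each exceeds a given $L\ge R$ with probability at least $e^{-L}$. The earlier revisions of $h$ keep their original law. For fixed $L$, all revisions in $[-L,-R)$ thus select smoking with probability tending to one. For large $L$, one of them precedes $-s$ with probability close to one. So, with probability tending to one:
\begin{enumerate}
\item[(i)] each hub has $R<s$ and $J\ge\sqrt N$, and smokes throughout $[-s,-R)$ in both experiments;
\item[(ii)] after the earliest of the times $-R$, no vertex of the fixed tree revises, and neither a link of that tree nor a joining link is inserted.
\end{enumerate}
On this event the fixed tree has the same behaviors in both experiments. Each hub has the same history up to $-R$, and at that time the same number $m^{o}$ of smoking outside friends.

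Given everything else, the last uniforms of the hubs are independent, each uniform on its interval $(\sigma(v_0+\phi J),1)$. A hub therefore quits with probability
\[
\frac{1-\sigma\big(v(\tau_h)+\phi(J+m^{o}+\iota)\big)}{1-\sigma(v_0+\phi J)},
\]
where $\iota=a_u(0)$ in the joined experiment and $\iota=0$ in the separated one. As $J\to\infty$, the ratio of the two probabilities tends uniformly to $e^{-\phi a_u(0)}$. This is the additional factor of kind $*$.

\emph{Parts (a) and (b) with $\phi=0<\psi$.} Behaviors are autonomous, and kinds $1$ and $*$ coincide. Given $\tau_h=\tau$, each of the $N$ leaves has a mean factor $\Lambda_a(\tau)$ when it is inserted while $a_h=a$. The ratio $\Lambda_1/\Lambda_0$ lies in $[1+c,e^\psi]$. The proof of lemma \ref{lem:orders} applies with this ratio in place of $e^\psi$. It gives the last claim of (a), and it shows that
\[
\E\big[\chi Y^N\mid\tau\big]\ge cN^{-\rho-1}\Lambda_1(\tau)^N,\qquad Y=\int_0^\infty e^{-t}\Lambda_{a_h(-t)}(\tau)\,dt.
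\]
Paths with $\int_0^\infty e^{-t}(1-a_h(-t))\,dt\ge\delta$ contribute at most $(1-c\delta)^N\Lambda_1(\tau)^N$. After reweighting, $a_h(-s)=1$ therefore has probability tending to one. The hub enters the rest of the integrand only through this variable and its type.

\emph{Part (c).} In (a), the density of $w_{H_N}$ with respect to $P$ is proportional to $k_w^{N^2}$ times a factor between $C^{-N}$ and $C^N$. In (b), it is proportional to $k_w^NG_0(N)$, and by lemma \ref{lem:orders} $G_0(N)$ varies across types by at most a polynomial factor. The claim follows because $k_w$ is continuous and $P$ has full support.
\end{proof}

\subsection{The main results}

\begin{proof}[Proof of theorem \ref{thm:main}]
The share of non-smokers among the centers of stars with $N$ leaves is observable. If $\phi=\psi=0$, it is at least $1-\sigma(\max v)$. Otherwise it tends to zero, by lemma \ref{lem:hubs}(a). So either both models have $\phi=\psi=0$, and the theorem holds, or neither does. Assume the latter.

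\emph{Step 1: probes.} A \emph{probe} is a pair of committed friends, one for each model. Call a set of probes \emph{admissible} if the two models give the same value to every tree augmented with probes from that set, for every function $f$ of time-$0$ behaviors. The empty set is admissible by lemma \ref{lem:insert}. The union of a chain of admissible sets is admissible, so there is a maximal admissible set $\mathcal A$. Values are continuous in the measures $w$. Hence $\mathcal A$ is closed, and therefore compact.

Suppose that a sequence of hubs, with leaves that are ordinary or belong to $\mathcal A$, acts as kind $b$ in the first model and as kind $b'$ in the second. Along a subsequence its type laws converge, to $w$ and $w'$. The numbers $z(H_N)$, and the values of trees with copies of $H_N$ attached, agree across the models. Passing to the limit shows that $\mathcal A$ remains admissible when the probe $((b,w),(b',w'))$ is added. By maximality this probe belongs to $\mathcal A$. In particular, lemma \ref{lem:hubs}(a) with $r_N=0$ shows that $\mathcal A$ contains a probe of kind $1$ in both models.

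\emph{Step 2: orders.} Attach $d$ copies of such a probe to one vertex. The values
\[
Q(d)=\int k_w^d\,G(d)\,dP,\qquad Q_0(d)=\int k_w^d\,G_0(d)\,dP
\]
agree across the models. By lemma \ref{lem:orders}, $Q_0(d)/Q(d)$ has the order (\ref{eq:orders}) in each. It follows that $\min(\phi,\psi)=\min(\phi',\psi')$, and that $\psi=\phi$ if and only if $\psi'=\phi'$. If $\psi<\phi$ and $\psi'<\phi'$, it also follows that $\rho=\rho'$.

\emph{Step 3: the signs agree.} Suppose that $\psi<\phi$ and $\psi'>\phi'$. By lemma \ref{lem:hubs}(b), $\mathcal A$ contains a probe of kind $0$ in the first model and of kind $*$ in the second. Attach $d$ copies of it to one vertex.

In the first model they only reweight her type, so the weighted share of non-smokers is at least $c$. In the second model the weighted odds of not smoking are, for each type,
\[
\frac{G_0'(d)}{e^{-\phi'd}\big(G'(d)-G_0'(d)\big)}=O(1/d).
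\]
This contradicts admissibility. The opposite case is symmetric. Together with step 2, this proves parts 2 and 3, and it proves part 1 when $\psi\ge\phi$.

\emph{Step 4: matched probes.} Let $\psi<\phi$ and $\psi'<\phi'$. Write $\|\nu\|^2=\iint K\,d\nu\,d\nu$, and use the same notation with $K'$ in the second model. If a probability measure $\tilde w$ is carried by the maximizers of $k_w$, then $\int k_w\,d\tilde w\ge\int k_w\,dw=\|w\|^2$. By assumption \ref{as:psd},
\begin{equation}\label{eq:energy}
0\le\|\tilde w-w\|^2\le\|\tilde w\|^2-\|w\|^2.
\end{equation}

Among the probes in $\mathcal A$ of kind $1$ in both models, choose one that maximizes $\|w\|^2+\|w'\|^2$. By lemma \ref{lem:hubs}(b) and (c), $\mathcal A$ contains a probe of kind $0$ in both models whose measures $w_0$ and $w_0'$ are carried by the maximizers of $k_w$ and $k_{w'}$. Use this probe for the committed leaves in lemma \ref{lem:hubs}(a) and (c). Then $\mathcal A$ contains a probe of kind $1$ in both models whose measures $w_1$ and $w_1'$ are carried by the maximizers of $k_{w_0}$ and $k_{w_0'}$.

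By (\ref{eq:energy}), $\|w\|\le\|w_0\|\le\|w_1\|$, and likewise in the second model. The choice of $(w,w')$ forces equality throughout. Then (\ref{eq:energy}) gives $\|w_0-w\|=0$. By the Cauchy--Schwarz inequality,
\[
|k_{w_0}(\tau)-k_w(\tau)|\le K(\tau,\tau)^{1/2}\,\|w_0-w\|=0\qquad\text{for all }\tau.
\]
In the same way $k_{w_0'}=k_{w'}$.

\emph{Step 5: the peer effect.} Define $Q$ and $Q_0$ with the maximizing probe. Attach to one vertex $d-1$ copies of that probe and one copy of the matched probe of kind $0$, and take $f=1-a(0)$. By step 4 the value is
\[
\tilde Q(d)=\int k_w^d\,G_0(d-1)\,dP,
\]
and it agrees across the models. By (\ref{eq:rec0}) and lemma \ref{lem:orders},
\[
\frac{(d+\rho)Q_0(d)-d\,\tilde Q(d)}{Q(d)}=\frac{\rho\int k_w^d\,F(d)\,dP}{\int k_w^d\,G(d)\,dP}\asymp e^{-\phi d}.
\]
The left side is the same in both models, because $\rho=\rho'$. Hence $\phi=\phi'$, which completes part 1.

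\emph{Step 6: finitely many types.} Only the case $\psi,\psi'>\phi$ remains. Return to step 2, and let $Q^\tau$ and $Q_0^\tau$ be the contributions of type $\tau$. Put $\ell(\tau)=e^\psi k_w(\tau)$. The maximum $\ell=\max_\tau\ell(\tau)$ equals $\lim Q(d)^{1/d}$, so it is common to the two models. By (\ref{eq:rec1}),
\begin{equation}\label{eq:types}
Q^\tau(d)-Q^\tau(d+1)/\ell(\tau)=(1-e^{-\psi})\,Q_0^\tau(d).
\end{equation}

If $\phi=0$, then $Q_0(d)\ge c\,\ell^dd^{-\rho-1}$, and the types with $\ell(\tau)<\ell$ are negligible in comparison. Thus $(Q(d)-Q(d+1)/\ell)/Q_0(d)\to1-e^{-\psi}$, and so $\psi=\psi'$.

If $\phi>0$, then $Q_0^\tau(d)\asymp(\ell(\tau)e^{-\phi})^d/d$. Dividing (\ref{eq:types}) by $\ell(\tau)^d$ and summing from $d$ to infinity gives constants $C_\tau$ with
\[
Q(d)=\sum_\tau C_\tau\ell(\tau)^d+\big(1-e^{-\psi}+o(1)\big)\sum_{j\ge d}\ell^{d-j}Q_0(j).
\]
The last sum is common to the two models and has order $(\ell e^{-\phi})^d/d$. If $\psi\ne\psi'$, subtracting the two expansions would produce a finite linear combination of exponentials, with positive bases, whose absolute value has that order. This is impossible.
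\end{proof}

\begin{proof}[Proof of corollary \ref{cor:cons}]
Use one $\lb$ for all of $\Theta$. By the continuity in proposition \ref{prop:steady}, the pairs consisting of a parameter in $\Theta$ and one of its steady states form a compact set. A closest pair therefore exists, and it is no farther from the data than the true pair. Every limit point of the closest pairs has the true observable law. By theorem \ref{thm:main}, its peer effect is $\phi$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:obs}]
\emph{Links.} Suppose that all moments vanish at $\theta'$, and let $\delta=\lambda-\lambda'$, regarded as a function of two pairs (behavior, type). If $f$ depends only on types, the last sum in (\ref{eq:moment}) is absent, and so $\sum_e q(T-e,\delta_ef)=0$.

Let $y^\tau(N)\in\mathbb R^2$ list, by the behavior of the center, the densities of stars with $N$ leaves and a center of type $\tau$. Both entries of $y^\tau(0)$ are positive, while the share of non-smokers tends to zero by lemma \ref{lem:hubs}(a). These vectors therefore span $\mathbb R^2$. Taking $T$ to be a star shows that $\sum_{a',\tau'}\delta((a,\tau),(a',\tau'))\,y^{\tau'}_{a'}(0)=0$ for all $(a,\tau)$.

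Now let $T$ consist of two stars with joined centers. The edges to the leaves contribute nothing, so
\[
\sum_{a,a'}y^\tau_a(N)\,\delta\big((a,\tau),(a',\tau')\big)\,y^{\tau'}_{a'}(N')=0\qquad\text{for all }N,N'.
\]
Hence $\delta=0$, that is, $K=K'$ and $\psi=\psi'$.

\emph{Behaviors.} The last term of (\ref{eq:moment}) now agrees at $\theta$ and $\theta'$. Let $T$ be a vertex $u$ joined to $d$ hubs with $N$ ordinary leaves each, and let $f=a_u\mathbf 1\{\tau_u=\tau\}$. Letting $N\to\infty$ in lemma \ref{lem:hubs}(a),
\begin{equation}\label{eq:two}
\rho\big(G_0(d)-F(d)\big)=\rho'\big(G_0(d)-\tilde F(d)\big),
\end{equation}
where $\tilde F(d)=\E[e^{\psi A}(1-\sigma(v'(\tau)+\phi'm(0)))]$ is computed under $\theta$. By (\ref{eq:good}), $\tilde F(d)\asymp e^{(\psi-\phi')d}$.

If $\phi'\ne\phi$, then (\ref{eq:two}) gives $|\rho-\rho'|\,G_0(d)\asymp e^{(\psi-\min(\phi,\phi'))d}$. This is impossible, since $G_0(d)$ has order $d^{-\rho}$ or $e^{(\psi-\phi)d}/d$. So $\phi'=\phi$. At $d=0$, (\ref{eq:two}) gives $\tilde F(0)=F(0)$, and so $v'=v$. Finally $G_0(d)\neq F(d)$ for large $d$, and so $\rho'=\rho$.

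\emph{Rank.} Suppose that all moments have zero derivative in a direction $(\dot K,\dot v,\dot\phi,\dot\psi,\dot\rho)$. The argument for links is linear in $\delta$, so it gives $\dot K=0$ and $\dot\psi=0$. The argument for behaviors gives
\[
\dot\rho\,\big(G_0(d)-F(d)\big)+\rho\,\E\big[e^{\psi A}\sigma_u(1-\sigma_u)\big(\dot v(\tau)+\dot\phi\,m(0)\big)\big]=0.
\]
If $\dot\phi\ne0$, the second term has absolute order $d\,e^{(\psi-\phi)d}$, by $m(0)\ge d$ and (\ref{eq:good}). For large $d$, however, $|G_0(d)-F(d)|$ has order $d^{-\rho}$ if $\psi<\phi$ and $e^{(\psi-\phi)d}$ if $\psi>\phi$. So $\dot\phi=0$. The case $d=0$ then gives $\dot v=0$, and large $d$ gives $\dot\rho=0$.

\emph{Conclusion.} Finitely many moments thus have a Jacobian of full column rank, and they have no other zero near $\theta$. At every other point of $\Theta$ some moment is nonzero. By continuity and compactness, finitely many further moments exclude all those points. This proves part 1.

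If $S_n\to\mu$, the bounds on the numbers of copies of trees give uniform integrability. Hence $M_n\to M$ uniformly on $\Theta$, and the first derivatives converge uniformly near $\theta$. Part 1 then gives $|M_n(\theta')-M_n(\theta)|\ge c|\theta'-\theta|$ on $\Theta$ for large $n$. At $\theta'=\hat\theta_n$ the left side is at most $2|M_n(\theta)|$, which proves part 2.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90.
\item Baddeley, A. (2000). Time-invariance estimating equations. \emph{Bernoulli} 6.
\item Badev, A. (2017). Discrete games in endogenous networks: Equilibria and policy. arXiv:1705.03137.
\item Badev, A. (2021). Nash equilibria on (un)stable networks. \emph{Econometrica} 89, 1179--1206.
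\item Benjamini, I. and O. Schramm (2001). Recurrence of distributional limits of finite planar graphs. \emph{Electronic Journal of Probability} 6.
\item Blume, L. (1993). The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior} 5.
\item Butts, C. and A. Murray-Watters (2026). A behavioral micro-foundation for cross-sectional network models. arXiv:2605.02441.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32.
\item Clark, D. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.
\item Dano, K., B. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.
\item Goldsmith-Pinkham, P. and G. Imbens (2013). Social networks and the identification of peer effects. \emph{Journal of Business and Economic Statistics} 31.
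\item Hansen, L. and J. Scheinkman (1995). Back to the future: Generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63.
\item Hsieh, C.-S. and L.-F. Lee (2016). A social interactions model with endogenous friendship formation and selectivity. \emph{Journal of Applied Econometrics} 31.
\item Johnsson, I. and H. R. Moon (2021). Estimation of peer effects in endogenous social networks: Control function approach. \emph{Review of Economics and Statistics} 103.
\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.
\item Krivitsky, P. (2022). Modeling of dynamic networks based on egocentric data with durational information. arXiv:2203.06866.
\item Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Manski, C. (1993). Identification of endogenous social effects: The reflection problem. \emph{Review of Economic Studies} 60.
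\item McFowland, E. and C. Shalizi (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. \emph{Journal of the American Statistical Association} 118.
\item Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85.
\item Nakajima, R. (2007). Measuring peer effects on youth smoking behaviour. \emph{Review of Economic Studies} 74.
\item Shalizi, C. and A. Thomas (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods and Research} 40.
\item Snijders, T. and C. Steglich (2015). Representing micro--macro linkages by actor-based dynamic network models. \emph{Sociological Methods and Research} 44.
\item Steglich, C., T. Snijders and M. Pearson (2010). Dynamic networks and behavior: Separating selection from influence. \emph{Sociological Methodology} 40.
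\item Ver Steeg, G. and A. Galstyan (2013). Statistical tests for contagion in observational social network studies. \emph{Proceedings of AISTATS}.
\end{list}

\end{document}
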